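# A Short Proof of Ultimate Boundedness Under Average Dwell-Time for Switched Systems with Multiple Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the ultimate boundedness theorem of Veer and Poulakakis for switched systems with multiple equilibria and bounded disturbances. The theorem concerns finitely many subsystems, each with an input-to-state stability (ISS) Lyapunov function that decays at an exponential rate, where the ratios of these functions are bounded at infinity. It states that, if the average dwell-time is large enough, solutions obey an ISS-type transient estimate and then remain in a compact set whose size depends on the disturbance. The proof is a single telescoping sum that covers discrete and continuous time together. It retains the original explicit dwell-time bound, with an ultimate bound that is no larger.

**Index Terms**—Switched systems, multiple equilibria, average dwell-time, ultimate boundedness.

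## I. Introduction

A switched system evolves according to one of several dynamical models, which a switching signal selects over time. Such systems arise whenever a task is carried out by concatenating controllers that were designed separately. The controllers often regulate the state to different points, as with the gaits of a walking robot [2] or the load levels of a power network [3]. Convergence to a point can then no longer be expected, and one asks for a bounded set that eventually contains the state.

For subsystems with a common equilibrium, Hespanha and Morse [4] showed that stability survives switching that is slow on average. Vu, Chatterjee, and Liberzon [5] obtained the corresponding result for ISS. For distinct equilibria, Alpcan and Başar [6] proved convergence to a bounded set under a dwell-time condition. Later studies address $\omega$-limit sets [7], affine subsystems [8], unstable subsystems [9], and affine differential-algebraic systems, which are treated in [3] by adjoining a timer to the state.

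The result considered here is due to Veer and Poulakakis [1], and it allows nonlinear subsystems, disturbances, and average dwell-time switching. Its difficulty is that the usual comparison $V_q\le\mu V_p$ between Lyapunov functions fails near the equilibrium of subsystem $p$. The proof in [1] therefore derives an estimate that holds until the first switch near that equilibrium, and restarts it after each such switch. Cases are distinguished according to the initial state and to whether such a switch occurs. The estimate itself requires rearranging a double sum in discrete time, and a separate adaptation of [5] in continuous time.

This paper proves both theorems of [1] by one argument. We use the inequality $V_q\le\mu\max\{V_p,\nu\}$, which holds at every state. We then fix the terminal time, weight the Lyapunov values by the gain that remains until that time, and truncate the weighted values from below at a constant. The increments of the resulting sequence are bounded by a telescoping sum. No stopping times, restarts, or auxiliary timers are needed, and no stability theorem is invoked.

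The weights are the classical ones of [4], [5], and the constants $\mu(\kappa)$ and $\omega(\kappa)$ recovered below come from [1], [6]. Bounding a jump differently above and below a threshold is also known from impulsive systems [10], [11]; the proof of [11, Theorem 3.1] splits the trajectory where it crosses the threshold. The contribution here is the truncation that makes such splitting unnecessary while preserving the explicit constants.

Section II states the results, Section III gives the constants, and Section IV contains the proofs. Section V treats quadratic Lyapunov functions, and Section VI concludes.

### Notation

The time set $\mathbb T$ is $\mathbb Z_+$ or $\mathbb R_+$, and $\|\cdot\|$ is the Euclidean norm. The set $\mathcal D$ consists of the bounded signals $d:\mathbb T\to\mathbb R^m$, piecewise continuous if $\mathbb T=\mathbb R_+$, with $\|d\|_\infty:=\sup_t\|d(t)\|$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Given functions $V_p$, we write $\mathcal M_p(r):=\{x\mid V_p(x)\le r\}$ and $\mathcal M(r):=\bigcup_p\mathcal M_p(r)$.

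## II. Main Results

Let $\mathcal P$ be a finite set and $\sigma:\mathbb T\to\mathcal P$ a switching signal, piecewise constant and right-continuous if $\mathbb T=\mathbb R_+$. For $t>0$, let $\sigma(t^-)$ be $\sigma(t-1)$ in discrete time and the left limit in continuous time. Put $\sigma(0^-):=\sigma(0)$. We call $t$ a *switching time* if $\sigma(t)\ne\sigma(t^-)$, and let $N_\sigma(t,s)$ count the switching times in $[s,t)$.

**Definition 1.** The signal $\sigma$ has *average dwell-time* $N_{\rm a}>0$, with constant $N_0$, if
$$N_\sigma(t,s)\le N_0+\frac{t-s}{N_{\rm a}}\qquad\text{for all } s\le t \text{ in }\mathbb T. \tag{1}$$

### A. Switched Discrete Systems

Let $\mathbb T=\mathbb Z_+$ and consider
$$x(t+1)=f_{\sigma(t)}(x(t),d(t)), \tag{2}$$
where each $f_p:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuous and $f_p(\cdot,0)$ has a unique fixed point $x_p^*$.

**Theorem 1** ([1, Theorem 1]). *Suppose there are continuous functions $V_p:\mathbb R^n\to\mathbb R_+$, functions $\underline\alpha_p,\overline\alpha_p,\alpha_p\in\mathcal K_\infty$, and numbers $\lambda_p\in(0,1)$ such that, for all $p,q\in\mathcal P$, $x\in\mathbb R^n$, $d\in\mathcal D$, and $t\in\mathbb T$,*
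$$\underline\alpha_p(\|x-x_p^*\|)\le V_p(x)\le\overline\alpha_p(\|x-x_p^*\|), \tag{3}$$
$$V_p(f_p(x,d(t)))\le\lambda_pV_p(x)+\alpha_p(\|d\|_\infty), \tag{4}$$
$$\limsup_{\|x-x_p^*\|\to\infty}\frac{V_q(x)}{V_p(x)}<\infty. \tag{5}$$
*Then there is $\overline N_{\rm a}>0$ such that, for each $N_0\ge1$, there are $\beta\in\mathcal{KL}$, $\alpha,\tilde\alpha\in\mathcal K_\infty$, and $c>0$ with the following property. For every $\sigma$ satisfying (1) with $N_{\rm a}\ge\overline N_{\rm a}$, every $x(0)\in\mathbb R^n$, and every $d\in\mathcal D$, there is $T\in\mathbb T$ such that:*

*(i) for $0\le t<T$,*
$$\|x(t)-x^*_{\sigma(t)}\|\le\beta(\|x(0)-x^*_{\sigma(0)}\|,t)+\alpha(\|d\|_\infty); \tag{6}$$

*(ii) for $t\ge T$,*
$$x(t)\in\mathcal M(\bar\omega),\qquad\bar\omega:=c+\tilde\alpha(\|d\|_\infty). \tag{7}$$

The proof also shows that $T$ can be taken to depend on $\sigma$, $x(0)$, and $d$ only through $V_{\sigma(0)}(x(0))$.

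### B. Switched Continuous Systems

Let $\mathbb T=\mathbb R_+$ and consider
$$\dot x(t)=f_{\sigma(t)}(x(t),d(t)), \tag{8}$$
where each $f_p$ is locally Lipschitz and $f_p(\cdot,0)$ has a unique zero $x_p^*$.

**Theorem 2** ([1, Theorem 2]). *Suppose there are continuously differentiable functions $V_p:\mathbb R^n\to\mathbb R_+$ satisfying (3) and (5), functions $\alpha_p\in\mathcal K_\infty$, and numbers $\lambda_p>0$ such that, for all $p$, $x$, $d\in\mathcal D$, and $t$,*
$$\frac{\partial V_p}{\partial x}(x)\,f_p(x,d(t))\le-\lambda_pV_p(x)+\alpha_p(\|d\|_\infty). \tag{9}$$
*Then the solutions of (8) exist for all $t\ge0$, and the conclusion of Theorem 1 holds with $\mathbb T=\mathbb R_+$.*

The four corollaries of [1] can be stated as two, each valid under the hypotheses of either theorem.

**Corollary 1.** *Suppose also that $x_p^*=0$ and $\limsup_{x\to0}V_q(x)/V_p(x)<\infty$ for all $p,q$. Then $\overline N_{\rm a}$, $\beta$, and $\alpha$ can be chosen so that (6) holds for all $t\in\mathbb T$. That is, the switched system is ISS for the signals allowed in the theorem.*

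**Corollary 2.** *The constants in the theorem can be chosen so that (7) holds for all $t\in\mathbb T$ whenever $x(0)$ lies in a certain compact set $\mathcal S\subseteq\mathcal M(c)$ containing all the equilibria.*

## III. Constructions and Explicit Bounds

### A. Comparing the Lyapunov Functions

Call a pair $\mu\ge1$, $\nu\ge0$ *admissible* if
$$V_q(x)\le\mu\max\{V_p(x),\nu\}\qquad\text{for all }x\in\mathbb R^n,\ p,q\in\mathcal P. \tag{10}$$
Every $\nu>0$ belongs to an admissible pair. Indeed, each of the finitely many functions $V_q/\max\{V_p,\nu\}$ is continuous on $\mathbb R^n$ and, by (5), bounded outside a ball. Hence it is bounded.

### B. Explicit Bounds

Let $\hat\alpha:=\max_p\alpha_p$, choose $\delta$ in the range shown below, and define $\lambda,\rho,\eta,b$ accordingly.

| | $\lambda$ | range of $\delta$ | $\rho$ | $\eta$ | $b$ |
|---|---|---|---|---|---|
| Discrete time | $\max_p\lambda_p$ | $(\lambda,1)$ | $\lambda$ | $\delta$ | $\hat\alpha(\Vert d\Vert_\infty)/(1-\delta)$ |
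| Continuous time | $\min_p\lambda_p$ | $(0,\lambda)$ | $e^{-\lambda}$ | $e^{-\delta}$ | $\hat\alpha(\Vert d\Vert_\infty)/\delta$ |

In both cases $0<\rho<\eta<1$. Put $v_0:=V_{\sigma(0)}(x(0))$. For any admissible pair with $\nu>0$, we will prove the theorems with
$$\overline N_{\rm a}=\frac{\ln\mu}{\ln(\eta/\rho)},\qquad \bar\omega=\mu^{N_0}(\nu+b),\qquad T=\min\{t\in\mathbb T\mid\eta^tv_0\le\nu\}. \tag{11}$$
If $\mu=1$, any positive number serves as $\overline N_{\rm a}$.

**Remark 1.** The bounds in [1] are expressed through a parameter $\kappa>0$ and the constants
$$\omega(\kappa):=\max_{p,q}\max_{x\in\mathcal M_p(\kappa)}V_q(x),\qquad\mu(\kappa):=\max_{p,q}\sup_{x\notin\operatorname{int}\mathcal M_p(\kappa)}\frac{V_q(x)}{V_p(x)}.$$
Here $\mu(\kappa)$ is finite by Section III-A, since $V_p\ge\kappa$ outside $\operatorname{int}\mathcal M_p(\kappa)$, and $\mu(\kappa)\ge1$ by taking $p=q$. The definitions give $V_q\le\max\{\mu(\kappa)V_p,\omega(\kappa)\}$ everywhere. Thus $(\mu(\kappa),\nu)$ is admissible for every $\nu\ge\omega(\kappa)/\mu(\kappa)$, and (11) gives exactly the dwell-time bounds of [1].

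With $\nu=\omega(\kappa)$, the level $\bar\omega$ in (11) equals that of [1] in discrete time, and equals that of [1] divided by $\mu(\kappa)$ in continuous time. Taking $\nu=\omega(\kappa)/\mu(\kappa)$ divides $c$ by a further factor $\mu(\kappa)$.

## IV. Proofs

Write $C:=\mu^{N_0}\ge1$. We first record what the hypotheses say about a single subsystem and about the switching signal.

Suppose $\sigma\equiv p$ on $[s,t)$, and let $h=t-s$. Iterating (4), or integrating (9), bounds $V_p(x(t))$ by $\rho^hV_p(x(s))$ plus $\hat\alpha(\|d\|_\infty)$ times $\sum_{j=0}^{h-1}\rho^j$ or $\int_0^h\rho^u\,du$, respectively. Replacing $\rho$ by $\eta$ in the sum or integral gives
$$V_p(x(t))\le\rho^{t-s}V_p(x(s))+(1-\eta^{t-s})\,b. \tag{12}$$
In continuous time, (12) and (3) rule out finite escape between switches, so solutions exist for all $t\ge0$.

Next, $N_{\rm a}\ge\ln\mu/\ln(\eta/\rho)$ means $\mu^{1/N_{\rm a}}\rho\le\eta$. For such $N_{\rm a}$, (1) gives
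$$\mu^{N_\sigma(t,s)}\rho^{t-s}\le C\eta^{t-s}\qquad\text{for all }s\le t. \tag{13}$$

**Lemma 1.** *Under the hypotheses of either theorem, let $(\mu,\nu)$ be admissible and let $\sigma$ satisfy (1) with $N_{\rm a}\ge\ln\mu/\ln(\eta/\rho)$. Then, for all $t\in\mathbb T$,*
$$V_{\sigma(t^-)}(x(t))\le C\big(\max\{\eta^tv_0,\nu\}+b\big). \tag{14}$$

*Proof.* Fix $t$, and let $0=t_0<\dots<t_\ell=t$ consist of $0$, $t$, and the switching times between them. Put
$$y_i:=V_{\sigma(t_i^-)}(x(t_i)),\qquad w_i:=\mu^{N_\sigma(t,t_i)}\rho^{t-t_i},\qquad g_i:=\eta^{t-t_i}.$$
By (13), $w_i\le Cg_i\le C$. Apply (10) at $t_i$, and then (12) on $[t_i,t_{i+1})$, where $\sigma\equiv\sigma(t_i)=\sigma(t_{i+1}^-)$. This gives
$$y_{i+1}\le\frac{w_i}{w_{i+1}}\max\{y_i,\nu\}+\Big(1-\frac{g_i}{g_{i+1}}\Big)b,$$
because $w_i/w_{i+1}=\mu\rho^{t_{i+1}-t_i}$ for $i\ge1$. (At $t_0$ there is no switch, so (10) is not needed, and $w_0/w_1=\rho^{t_1}$.) Multiplying by $w_{i+1}\le Cg_{i+1}$ yields
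$$w_{i+1}y_{i+1}\le\max\{w_iy_i,C\nu\}+Cb\,(g_{i+1}-g_i).$$
The right-hand side is also at least $C\nu$. Hence $z_i:=\max\{w_iy_i,C\nu\}$ satisfies
$$z_{i+1}-z_i\le Cb\,(g_{i+1}-g_i).$$
Summing over $i$ and using $w_\ell=g_\ell=1$, we obtain $y_\ell\le z_\ell\le z_0+Cb$. Since $w_0y_0\le C\eta^tv_0$, this is (14). ∎

*Proof of Theorems 1 and 2.* Take an admissible pair with $\nu>0$, and define $\overline N_{\rm a}$ and $T$ by (11). Set $c:=C\nu$, and let $\tilde\alpha$ be the multiple of $\hat\alpha$ for which $\tilde\alpha(\|d\|_\infty)=Cb$.

For $t\ge T$, the right-hand side of (14) equals $C(\nu+b)=\bar\omega$. This proves (ii).

For $t<T$ we have $\eta^tv_0\ge\nu$, so (14) and (10) give
$$V_{\sigma(t)}(x(t))\le\mu C(\eta^tv_0+b)\le2\mu\max\{C\eta^tv_0,\ \tilde\alpha(\|d\|_\infty)\}.$$
Let $\underline\alpha:=\min_p\underline\alpha_p$ and $\overline\alpha:=\max_p\overline\alpha_p$, both of class $\mathcal K_\infty$. By (3), part (i) follows with
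$$\beta(r,t):=\underline\alpha^{-1}\big(2\mu C\eta^t\,\overline\alpha(r)\big),\qquad\alpha(r):=\underline\alpha^{-1}\big(2\mu\,\tilde\alpha(r)\big).\qquad∎$$

*Proof of Corollary 1.* Each $V_q/V_p$ is continuous on $\mathbb R^n\setminus\{0\}$ and bounded near $0$ and near infinity, hence bounded. Also $V_q(0)=0$. So $(\mu,0)$ is admissible for some $\mu>1$. The derivation of (6) used only $\eta^tv_0\ge\nu$, which now holds for all $t$. ∎

*Proof of Corollary 2.* Choose $\nu>0$ with $\nu\ge\max_{p,q}V_p(x_q^*)$; for instance, $\nu=\omega(\kappa)$. The set $\mathcal S:=\bigcap_p\mathcal M_p(\nu)$ is compact, contains every $x_q^*$, and lies in $\mathcal M(c)$. If $x(0)\in\mathcal S$, then $v_0\le\nu$ and $T=0$. ∎

## V. Implementation Aspects

Apart from the data in (4) or (9), evaluating (11) requires only an admissible pair. For quadratic functions, the triangle-inequality argument of [1, Proposition 1] supplies one directly.

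**Proposition 1.** *Let $V_p(x)=(x-x_p^*)^{\rm T}S_p(x-x_p^*)$ with each $S_p$ symmetric positive definite, and let $\gamma_{pq}^2$ be the largest eigenvalue of $S_p^{-1}S_q$, with $\gamma_{pq}>0$. For every $\nu>0$, the pair $(\mu,\nu)$ is admissible with*
$$\mu=\max_{p,q}\Big(\gamma_{pq}+\sqrt{V_q(x_p^*)/\nu}\Big)^2.$$

*Proof.* The triangle inequality in the norm defined by $S_q$ gives
$$\sqrt{V_q(x)}\le\gamma_{pq}\sqrt{V_p(x)}+\sqrt{V_q(x_p^*)}\le\sqrt{\mu\max\{V_p(x),\nu\}}.$$
Taking $p=q$ in the definition shows that $\mu\ge1$. ∎

*Example.* For the planar continuous system in [1, Example 2], the reported values are $\mu(\kappa)\le31.88$, $\omega(\kappa)\le29.89$, and $N_0=1$, which lead there to $c\approx3\times10^4$. By Remark 1, the pair $\mu=31.88$, $\nu=29.89/31.88$ is admissible. Thus (11) gives $c=29.89$ under the same dwell-time bound.

## VI. Conclusions

Under the hypotheses of [1], the transient estimate, the ultimate bound, and both corollaries follow from the single estimate (14), in discrete and continuous time alike. That estimate comes from truncating the weighted Lyapunov values and summing their increments. It keeps the original dwell-time bound, does not enlarge the ultimate bound, and gives an explicit time after which that bound holds.
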